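# A ONE-INEQUALITY CONVERGENCE PROOF FOR THE MULTICAST DECENTRALIZED OPTIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Iiduka's multicast algorithm for maximizing a sum of concave utility functions over an intersection of bounded closed convex sets in a real Hilbert space. Its convergence theorem says that, with doubly stochastic weights, vanishing nonsummable step sizes, and a growth condition on the users' disagreement, every user's averaged iterates converge weakly to the unique solution. We give a short proof of this theorem. Feasibility and optimality of the limit are read off from a single inequality for a quadratically penalized objective, so no separate consensus argument is needed. The proof covers upper semicontinuous concave utilities whenever the solution is unique, and it does not use monotonicity of the step sizes.

2020 *Mathematics Subject Classification.* 65K05, 90C25, 90C35.

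*Key words and phrases.* Decentralized optimization, ergodic convergence, proximal point method, quadratic penalty.

## 1. Introduction

In a network resource allocation problem, the users must agree on an allocation that is feasible for each of them and has the largest total utility, while keeping their utility functions and feasible sets private. Iiduka [7] introduced a *multicast decentralized optimization algorithm* for this purpose. Each user repeatedly averages its neighbors' points, takes a proximal step for its own utility, and records a running mean of the results. The main theorem of that paper [7, Theorem 2.10] gives weak convergence of these means to the solution, provided that the users' accumulated squared disagreement grows no faster than the sum of the step sizes. Here we give a simpler proof of that theorem.

The closest earlier analyses form three groups. (I) Reference [7] contains the only two proofs of the theorem that we know. The first [7, Section 3] uses projections, monotone operators, and variational inequalities. The second and shorter one [7, Section 6], written for nonsmooth utilities in finite dimensions, works with function values but reuses the consensus argument of the first. (II) Margellos et al. [9] studied the same proximal iteration on time-varying networks. They proved convergence of the iterates themselves in Euclidean space, assuming connectivity, square-summable step sizes, and an interior feasible point. Related subgradient methods, also in Euclidean space, are treated in [11, 14, 15]. (III) In [1, 8], a penalty with a varying parameter is part of the algorithm. In particular, Li, Fang, and Lin [8] analyze the distributed gradient method as a quadratic penalty method, assuming that a Lagrange multiplier exists.

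The results in (II) and (III) have different hypotheses and do not contain the theorem. The proofs in (I) are lengthened by two features:

(a) They establish consensus separately. This takes a bound on the accumulated proximal residuals, a second sequence of means, two $\varepsilon$-splittings of weighted sums, and the transfer of a weak limit through four sequences [7, Lemmas 3.2 (iii), 3.3, and 3.4].

(b) They use the summed estimate twice, first for the residual bound and then, once feasibility is known, for optimality.

Our proof has neither feature:

(A) Each residual is exchanged, by the triangle inequality, for a penalty on disagreement *before* anything is summed. No residual bound, auxiliary mean, or consensus lemma appears.

(B) One summation shows that every weak cluster point $\boldsymbol z$ of the means satisfies
$$F(\boldsymbol z)+\lambda\, d(\boldsymbol z)^2\le \frac{M}{2\lambda}\qquad\text{for all }\lambda\ge1,$$
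where $F$ is the loss of utility, $d$ measures disagreement, and $M$ is a constant. Letting $\lambda\to\infty$ gives feasibility and optimality together.

The proof draws on three classical ideas. The first is Pierra's product space formulation [13]. The second is to telescope the standard inequality for a proximal step (see Güler [6]) and pass to weighted means, as in the ergodic theorems of Bruck [4] and Passty [12]. The resulting one-step estimate, Lemma 3.1 below, already occurs in [7, Section 6], and we prove it afresh. The third is Courant's quadratic penalty [5]. Bounding the objective gap and the constraint violation in one expression is also familiar from the analysis of multiplier methods [3, Chapters 3 and 15]. Our contribution is step (A), which makes this device work here for every fixed $\lambda\ge1$, with no multiplier and no change to the algorithm.

Section 2 states the model, the algorithm, and the theorem, and Section 3 contains the whole proof. Section 4 is a supplement that verifies the growth condition for connected networks with positive self-weights. Section 5 concludes. The Appendix lists the textbook facts that we use.

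## 2. Outline of results

### 2.1. The basic model

Let $H$ be a real Hilbert space, let $\mathbb N:=\{0,1,2,\dots\}$, and let $I:=\{1,\dots,K\}$ index the users. User $i$ holds a feasible set $C^{(i)}\subset H$ and a utility function $\mathcal U^{(i)}$.

**Assumption 2.1.** For every $i\in I$:

(H1) $C^{(i)}$ is nonempty, bounded, closed, and convex;

(H2) $\mathcal U^{(i)}\colon C^{(i)}\to\mathbb R$ is concave and upper semicontinuous.

**Problem 2.2** (Centralized optimization problem)**.**
$$\text{Maximize }\sum_{i\in I}\mathcal U^{(i)}(x)\ \text{ subject to }\ x\in C:=\bigcap_{i\in I}C^{(i)}.$$
We assume:

(H3) this problem has exactly one solution, denoted by $x^*$.

### 2.2. Weighted parameters

User $i$ gives weight $\omega_{ij}$ to the point held by user $j$. The weight is zero unless $j$ is $i$ itself or a neighbor of $i$.

**Assumption 2.3.** (H4) The matrix $[\omega_{ij}]_{i,j\in I}$ has nonnegative entries, and each of its rows and columns sums to $1$.

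### 2.3. The multicast algorithm

**Assumption 2.4.** (H5) The step sizes satisfy $\alpha_n>0$, $\lim_{n\to\infty}\alpha_n=0$, and $\sum_{n=1}^\infty\alpha_n=\infty$.

We write $s_n:=\sum_{k=1}^n\alpha_k$.

**Algorithm 2.5** (Iiduka [7, Algorithm 2.9])**.**

*Step* 0. Each user $i$ takes a point $x_0^{(i)}\in H$. Set $n:=0$.

*Step* 1. Each user $i$ collects its neighbors' points and computes
$$y_n^{(i)}:=\sum_{j\in I}\omega_{ij}x_n^{(j)},\tag{2.1}$$
$$\big\{x_{n+1}^{(i)}\big\}:=\operatorname*{Argmax}_{x\in C^{(i)}}\Big[\mathcal U^{(i)}(x)-\frac1{2\alpha_{n+1}}\big\|x-y_n^{(i)}\big\|^2\Big],\tag{2.2}$$
$$z_{n+1}^{(i)}:=\frac1{s_{n+1}}\sum_{k=1}^{n+1}\alpha_kx_k^{(i)}.\tag{2.3}$$
Increase $n$ by one and repeat Step 1.

The maximizer in (2.2) exists by Proposition 6.1 (iii). It is unique because the function in brackets is strictly concave.

### 2.4. Convergence analysis

**Theorem 2.6.** *Assume* (H1)–(H5), *and suppose that*
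$$\sup_{n\in\mathbb N}\ \frac1{s_{n+1}}\sum_{k=0}^n\big\|y_k^{(i)}-y_k^{(j)}\big\|^2<\infty\qquad\text{for all }i,j\in I.\tag{2.4}$$
*Then, for every $i\in I$, the sequence $(z_n^{(i)})_{n\ge1}$ generated by Algorithm 2.5 converges weakly to $x^*$.*

**Remark 2.7.** Theorem 2.6 contains [7, Theorem 2.10]. Condition (2.4) is the same in both, and (H1), (H4), and (H5) are among the assumptions made there. The utilities there are strictly concave and continuously differentiable on $H$, and a solution is assumed to exist, which gives (H2) and (H3). The initial points there come from a preliminary proximal step, a choice that Step 0 allows. Theorem 2.6 also contains the nonsmooth finite-dimensional result [7, Theorem 6.1], since real-valued concave functions on a Euclidean space are continuous.

## 3. Lemma and proof of Theorem 2.6

We work in the Hilbert space $H^K$ with $\|\boldsymbol x\|^2:=\sum_{i\in I}\|x^{(i)}\|^2$. Put $\boldsymbol x_n:=(x_n^{(i)})_{i\in I}$, define $\boldsymbol y_n$ and $\boldsymbol z_n$ likewise, and let $\boldsymbol x^*:=(x^*,\dots,x^*)$. The set $X:=\prod_{i\in I}C^{(i)}$ is bounded, closed, and convex, and it contains $\boldsymbol x^*$, $\boldsymbol x_n$, and $\boldsymbol z_n$ for $n\ge1$. Define
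$$F(\boldsymbol x):=\sum_{i\in I}\Big[\mathcal U^{(i)}(x^*)-\mathcal U^{(i)}\big(x^{(i)}\big)\Big]\qquad(\boldsymbol x\in X),$$
and let $d$ be the distance in $H^K$ to the closed subspace $\{(u,\dots,u)\colon u\in H\}$. Both $F$ and $d^2$ are real-valued, convex, and lower semicontinuous on $X$, and $F(\boldsymbol x^*)=0$.

**Lemma 3.1.** *Under* (H1)–(H5), *for every $k\ge1$,*
$$2\alpha_kF(\boldsymbol x_k)+\|\boldsymbol x_k-\boldsymbol y_{k-1}\|^2+\|\boldsymbol x_k-\boldsymbol x^*\|^2\le\|\boldsymbol y_{k-1}-\boldsymbol x^*\|^2\le\|\boldsymbol x_{k-1}-\boldsymbol x^*\|^2.$$

*Proof.* By (2.2), $\boldsymbol x_k$ minimizes $g:=2\alpha_kF+\|\cdot-\boldsymbol y_{k-1}\|^2$ over $X$. For $t\in(0,1)$, convexity of $F$ and expansion of the square give
$$g(\boldsymbol x_k)\le g\big((1-t)\boldsymbol x_k+t\boldsymbol x^*\big)\le(1-t)g(\boldsymbol x_k)+tg(\boldsymbol x^*)-t(1-t)\|\boldsymbol x_k-\boldsymbol x^*\|^2.$$
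Hence $g(\boldsymbol x_k)+(1-t)\|\boldsymbol x_k-\boldsymbol x^*\|^2\le g(\boldsymbol x^*)$, and letting $t\to0$ gives the first inequality. The second follows from (2.1), (H4), and convexity of $\|\cdot\|^2$:
$$\|\boldsymbol y_{k-1}-\boldsymbol x^*\|^2\le\sum_{i,j\in I}\omega_{ij}\big\|x_{k-1}^{(j)}-x^*\big\|^2=\|\boldsymbol x_{k-1}-\boldsymbol x^*\|^2.\qquad\square$$

*Proof of Theorem 2.6.* Since $d(\boldsymbol y)^2\le\sum_{i\in I}\|y^{(i)}-y^{(1)}\|^2$, Condition (2.4) provides a constant $M$ such that $\sum_{k=1}^nd(\boldsymbol y_{k-1})^2\le Ms_n$ for all $n\ge1$.

Fix $\lambda\ge1$ and put $F_\lambda:=F+\lambda d^2$. As $\alpha_k\to0$, there is an $m$ such that $4\lambda\alpha_k\le1/\lambda\le1$ for all $k>m$. For these $k$, the triangle inequality $d(\boldsymbol x_k)\le\|\boldsymbol x_k-\boldsymbol y_{k-1}\|+d(\boldsymbol y_{k-1})$ gives
$$2\alpha_k\lambda\,d(\boldsymbol x_k)^2\le4\lambda\alpha_k\Big(\|\boldsymbol x_k-\boldsymbol y_{k-1}\|^2+d(\boldsymbol y_{k-1})^2\Big)\le\|\boldsymbol x_k-\boldsymbol y_{k-1}\|^2+\frac{d(\boldsymbol y_{k-1})^2}{\lambda}.$$
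Add this to the inequality of Lemma 3.1. The residual $\|\boldsymbol x_k-\boldsymbol y_{k-1}\|^2$ cancels, leaving
$$2\alpha_kF_\lambda(\boldsymbol x_k)\le\|\boldsymbol x_{k-1}-\boldsymbol x^*\|^2-\|\boldsymbol x_k-\boldsymbol x^*\|^2+\frac{d(\boldsymbol y_{k-1})^2}{\lambda}\qquad(k>m).\tag{3.1}$$
For $n>m$, convexity of $F_\lambda$ and summation of (3.1) over $m<k\le n$ yield
$$F_\lambda(\boldsymbol z_n)\le\frac1{s_n}\sum_{k=1}^n\alpha_kF_\lambda(\boldsymbol x_k)\le\frac1{s_n}\Big[\sum_{k=1}^m\alpha_kF_\lambda(\boldsymbol x_k)+\frac12\|\boldsymbol x_m-\boldsymbol x^*\|^2\Big]+\frac M{2\lambda}.$$
The bracket does not depend on $n$, and $s_n\to\infty$. By weak lower semicontinuity (Proposition 6.1 (ii)), every weak cluster point $\boldsymbol z$ of $(\boldsymbol z_n)$ therefore lies in $X$ and satisfies
$$F(\boldsymbol z)+\lambda\,d(\boldsymbol z)^2\le\frac M{2\lambda}.$$

This holds for every $\lambda\ge1$, and $F(\boldsymbol z)$ is finite. Letting $\lambda\to\infty$ gives $d(\boldsymbol z)=0$ and $F(\boldsymbol z)\le0$. The first relation says that $\boldsymbol z=(u,\dots,u)$ with $u\in C$, and the second says that $u$ solves Problem 2.2. Thus $\boldsymbol z=\boldsymbol x^*$ by (H3). The bounded sequence $(\boldsymbol z_n)$ has no other weak cluster point, so it converges weakly to $\boldsymbol x^*$ by Proposition 6.1 (i). Taking coordinates proves the theorem. $\square$

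## 4. Application to network resource allocation

Nothing in this section is needed for Theorem 2.6. In [7, Section 4], Condition (2.4) is examined numerically for two networks. When the proximal steps are exact, Lemma 3.1 lets us verify it for a class of networks that includes both. Deriving consensus from connectivity is standard [9, 11], as is measuring the variance lost in an averaging step [10].

**Proposition 4.1.** *Assume* (H1)–(H5). *Suppose that $\omega_{ii}>0$ for all $i\in I$, and that the graph on $I$ joining $i$ and $j$ whenever $\omega_{ij}+\omega_{ji}>0$ is connected. Then Condition* (2.4) *holds.*

*Proof.* Put $v_k:=\sum_{i,j\in I}\omega_{ij}\|x_k^{(j)}-y_k^{(i)}\|^2$. Expanding the squares about $x^*$ and using (2.1) and (H4), we obtain
$$v_k=\|\boldsymbol x_k-\boldsymbol x^*\|^2-\|\boldsymbol y_k-\boldsymbol x^*\|^2.$$
By Proposition 6.1 (iii), $F\ge-L$ on $X$ for some $L\ge0$. The first inequality of Lemma 3.1 then gives $v_k\le\|\boldsymbol x_k-\boldsymbol x^*\|^2-\|\boldsymbol x_{k+1}-\boldsymbol x^*\|^2+2L\alpha_{k+1}$, and so
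$$\frac1{s_{n+1}}\sum_{k=0}^nv_k\le\frac{\|\boldsymbol x_0-\boldsymbol x^*\|^2}{\alpha_1}+2L\qquad(n\in\mathbb N).\tag{4.1}$$
Let $\eta$ be the smallest positive weight. If $\omega_{ij}>0$, then, since also $\omega_{jj}>0$,
$$\big\|y_k^{(i)}-y_k^{(j)}\big\|\le\big\|y_k^{(i)}-x_k^{(j)}\big\|+\big\|x_k^{(j)}-y_k^{(j)}\big\|\le2\sqrt{v_k/\eta}.$$
Any two users are joined by a path with fewer than $K$ edges, so $\|y_k^{(i)}-y_k^{(j)}\|^2\le4K^2v_k/\eta$ for all $i,j\in I$. Together with (4.1), this proves (2.4). $\square$

**Example 4.2** (Bandwidth allocation [7, Problem 4.1])**.** Let $K=3$, $\mathcal U^{(i)}(x):=\sqrt{x_i}$, and
$$C^{(i)}:=\{x\in\mathbb R_+^3\colon x_1+x_2\le1,\ x_1+x_3\le2\}.$$
The utilities are continuous and concave on this compact convex set, and their sum is strictly concave, so (H1)–(H3) hold. The weight matrix
$$\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}$$
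of [7, Example 2.6] satisfies (H4) and the conditions of Proposition 4.1. Hence, for any initial points and any step sizes satisfying (H5), the means generated by Algorithm 2.5 converge to the optimal bandwidth allocation.

## 5. Conclusion and future work

We derived the convergence theorem of [7] from the single estimate (3.1). Once the step size is small, the residual of a proximal step pays for any fixed quadratic penalty on disagreement, up to an error that Condition (2.4) controls. Two questions lie outside the argument:

- Boundedness of the feasible sets supplies the weak cluster points. Which coercivity conditions on the total utility can replace it?
- Uniqueness of the solution identifies the cluster points with one another. If there are several solutions, which step sizes make the whole sequence of means converge weakly?

## 6. Appendix: mathematical preliminaries

A *weak cluster point* of a sequence is the weak limit of one of its subsequences. The following facts are the only results quoted in our proofs; see [2, Chapters 2, 3, and 9].

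**Proposition 6.1.** *Let $D$ be a nonempty, bounded, closed, convex subset of a real Hilbert space, and let $f\colon D\to\mathbb R$ be convex and lower semicontinuous.*

(i) *Every bounded sequence has a weak cluster point. If it has only one, it converges weakly to that point.*

(ii) *If $(u_n)\subset D$ converges weakly to $u$, then $u\in D$ and $f(u)\le\liminf_{n\to\infty}f(u_n)$.*

(iii) *The function $f$ attains its minimum over $D$.*

Part (iii) follows by applying (i) and (ii) to a minimizing sequence.
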